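# A Short Proof of the Regret Bound for Adaptive Precision-Recall Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof that AdaStrat, the precision estimation algorithm of Sabharwal and Xue (2018), has $O(\log\log N)$ regret against an oracle that knows where to query. Each bisection is charged to a point of the oracle, and each point pays at most twice per level of the recursion. This gives at most $1+2\,\mathrm{OPT}\log_2\log_{1+\epsilon}N$ queries, under weak monotonicity and with approximate answers. The originally published inequality has leading constant 1 in place of 2. We show that it is false as stated, even with exact answers, and that 2 is the best possible constant. The same short proof recovers the published inequality under an explicit additional condition.

## 1 INTRODUCTION

Measuring the precision of a long ranked list takes human annotation, so one would like to reconstruct the whole precision curve from a few of its values. The AdaStrat algorithm of Sabharwal and Xue (2018) keeps upper and lower bounds on the curve, and bisects any interval on which they are too far apart.

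Their main regret bound (their Theorem 6) compares the number $Q$ of queries made by AdaStrat with the number OPT made by an oracle that knows the curve. For $N$ items and accuracy $1+\epsilon$, it asserts that

$$Q\le(\mathrm{OPT}+1)(1+D)+1,\qquad\text{where } D=\log_2\log_{1+\epsilon}N. \tag{1}$$

We replace their analysis by a direct count. The recursion bisects at no more than $D$ depths, and every bisected interval has an oracle point inside it or next to it. This yields (Theorem 1)

$$Q\le 1+(\mathrm{OPT}+k)\,D\le 1+2\,\mathrm{OPT}\cdot D,$$

where $k$ counts the oracle points that form a local violation of monotonicity with an endpoint used by AdaStrat. The proof needs two short lemmas and no earlier results.

When $k\le1$, our bound implies (1). **We do not prove (1) in general, because it is false.** Theorem 3 gives instances with exact answers on which the factor 2 is asymptotically attained. Theorem 1 is thus the regret theorem under its original hypotheses, with the correct leading constant. The original description of the oracle is informal. We formalize it in Definition 3, and show that two stronger readings admit no $O((\mathrm{OPT}+1)D)$ bound at all (Proposition 1).

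The most practical consequence of the original analysis is unaffected: for fixed accuracy parameters, AdaStrat makes $O(\log\log N)$ queries when precision is bounded away from zero (Theorem 2).

The regret bound is proved in full in the main text. The Appendix is needed only for the complementary results.

### 1.1 RELATED WORK

Weak monotonicity was introduced by Sabharwal and Sedghi (2017). The envelope, the algorithm and the regret statement are due to Sabharwal and Xue (2018), whose argument is the only earlier one we know. It tags the leaves of the recursion as small or big, merges siblings until all are big, and counts the merges. It bounds the merges forming one interval by the number of times a length can double. That step is not justified, since the merges form a binary tree rather than a path.

Comparing an algorithm with the smallest certificate for its input is the adaptive analysis of Demaine et al. (2000). The closest argument to ours is that of Baran and Demaine (2003, Proposition 8) for Lipschitz curves, where a subdivided interval must contain a certificate point. We borrow that idea, along with the standard device of counting a recursion tree level by level. Related bounds are given by Baran et al. (2008) for Lipschitz integration and by Gaillard et al. (2023) for $L^p$ approximation of monotone functions.

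In our setting, monotonicity can fail at short range and answers can be inexact. What we add is the treatment of these two features, and the sharp constant.

## 2 PRELIMINARIES

A ranked list has $N$ items with labels in $\{0,1\}$. Let $S(y)$ be the number of ones among the first $y$ items. The **precision function** is $p(y)=S(y)/y$. Note that $S$ is non-decreasing.

**Definition 1** (Weak Monotonicity). *For $\tilde r,m\in\mathbb N^+$, $p$ is $(\tilde r,m)$-weak monotone if $p(y)\ge p(y')$ whenever $y\ge\tilde r$ and $y'\ge y+m$.*

We assume this property throughout. Fix $\epsilon\in(0,1]$ and put

$$\gamma=(1+\epsilon)^2,\qquad \ell=\max\left\{\left\lceil\frac{\gamma m}{\gamma-1}\right\rceil,\ \tilde r\right\}.$$

Since $m/\ell\le1-1/\gamma\le\ln\gamma$, we have

$$\frac{y+m}{y}\le\frac{y}{y-m}\le\gamma\quad\text{for } y\ge\ell,\qquad\text{and}\qquad\frac1\ell\le\ln\gamma. \tag{2}$$

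To exclude degenerate cases, assume $N>\ell$ and $p(\ell)>0$.

The first $\ell$ labels are read exactly and cost no queries. The *prefix* ranks $y=\tilde r,\dots,\ell$ therefore count as *answered*, with answer $q_y=p(y)$. (The original pseudocode also enters the ranks below $\tilde r$. That choice does not affect Theorems 1 and 3 or their proofs.)

For $y>\ell$, a call to QUERY returns an arbitrary *admissible* answer, meaning a number $q_y\in(0,1]$ with $p(y)/\beta\le q_y\le\beta p(y)$. Here $\beta\ge1$ is fixed, and $\beta=1$ means exact answers.

## 3 THE ENVELOPE OF A SET OF ANSWERS

The following restates the bounds that AdaStrat maintains. We use only the formulas.

**Definition 2.** *Let $h=\min\{|v-y|,\lfloor mq\rfloor\}$. An answer $q$ at rank $y$ assigns to rank $v$ the* band

$$\begin{cases}
[\,q,\ qy/v\,] & \text{if } v<y-m,\\
[\,(qy-h)/v,\ qy/v\,] & \text{if } y-m\le v\le y,\\
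[\,qy/v,\ (qy+h)/v\,] & \text{if } y\le v\le y+m,\\
[\,qy/v,\ q\,] & \text{if } v>y+m.
\end{cases}$$

*Given a set of answers, $U(v)$ is the minimum of 1 and the upper ends of their bands at $v$, and $L(v)$ is the maximum of the lower ends. The pair $(L,U)$ is the* envelope. *Rank $v$ is* open *if $U(v)>\gamma L(v)$.*

The first and last cases give a **nesting property**. Let $l+m<v<r-m$.

- If $c\le l$, $q_c\ge q_l$ and $cq_c\le lq_l$, then the band of $c$ at $v$ contains that of $l$.
- If $c\ge r$, $q_c\le q_r$ and $cq_c\ge rq_r$, then the band of $c$ at $v$ contains that of $r$.

## 4 THE AdaStrat ALGORITHM

AdaStrat reads the prefix, queries $N$, and calls $\mathrm{PR}(\ell,N)$. The envelope always reflects all answers received so far.

> **Function** $\mathrm{PR}(l,r)$
>
> If no rank in $[l,r]$ is open, or if $r/l\le\gamma$, output $\sqrt{U(v)L(v)}$ for $l<v<r$.
>
> Otherwise *split* $[l,r]$: query $c=\mathrm{round}(\sqrt{lr})$, call $\mathrm{PR}(l,c)$, and then call $\mathrm{PR}(c,r)$.

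The number of queries $Q$ is one more than the number of splits.

### Necessary Conditions for Splitting

**Lemma 1.** *Let $\ell\le l\le v\le r$, where $l$ and $r$ are answered and $v$ is open. Then $l+m<v<r-m$, $v/l>\gamma$ and $r/v>\gamma$.*

*Proof.* Let $y\in\{l,r\}$. As $v$ is open, the two ends of the band of $y$ at $v$ have ratio above $\gamma$. If $|v-y|\le m$, then $h\le mq_y$ and (2) make this ratio at most $\gamma$. Hence $|v-y|>m$, and the ratio equals $\max\{v/y,\,y/v\}$. ∎

### Upper Bound on the Depth

**Lemma 2.** *Splits occur at no more than $D$ depths of the recursion.*

*Proof.* Give $[l,r]$ the width $w=\log_\gamma(r/l)$. Rounding $\sqrt{lr}\ge\ell$ changes its natural logarithm by at most $1/(2\ell)\le\frac12\ln\gamma$. Each child therefore has width at most $(w+1)/2$, so $w-1$ at least halves at each step. The root has $w\le\log_\gamma N=2^{D-1}$, and a split interval has $w-1>1$ by Lemma 1. A split at depth $d\ge0$ thus has $2^d<2^{D-1}$, that is, $d+1<D$. ∎

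### 4.1 REGRET BOUNDS

The oracle knows $p$ and chooses its query points accordingly. It has the same prefix and the same QUERY as AdaStrat, and its points must guarantee a narrow envelope.

**Definition 3.** *A* certificate *is a set $C\subseteq\{\ell+1,\dots,N\}$ such that the prefix, together with any admissible answers at $C$, leaves no rank of $[\ell,N]$ open.* OPT *is the least size of a certificate.*

The set of all ranks above $\ell$ is a certificate, so OPT is well defined.

Fix a smallest certificate $C$ and a run of AdaStrat. Call $c\in C$ *exceptional* if $(c-y)(p(c)-p(y))>0$ for some endpoint $y$ of a split interval. By weak monotonicity, this requires $0<|c-y|<m$. Let $k\le\mathrm{OPT}$ be the number of exceptional points.

**Theorem 1.** *For every weak monotone $p$, every $\beta\ge1$ and all admissible answers,*

$$Q\le1+(\mathrm{OPT}+k)\,D\le1+2\,\mathrm{OPT}\,\log_2\log_{1+\epsilon}N.$$

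*Proof.* We claim that for each split interval $[l,r]$, some $c\in C$ satisfies one of the following:

1. $l<c<r$;
2. $c<l$ and $p(c)<p(l)$;
3. $c>r$ and $p(c)>p(r)$.

Suppose not. Let $v\in[l,r]$ be open at the time of the split, so that $l+m<v<r-m$ by Lemma 1. Answer the points of $C$ with the relative errors that AdaStrat received at $l$ and $r$:

$$q'_c=\min\left\{1,\ \frac{q_l}{p(l)}\,p(c)\right\}\ \text{ for } c\le l,\qquad q'_c=\frac{q_r}{p(r)}\,p(c)\ \text{ for } c\ge r.$$

Since (2.) and (3.) fail and $S$ is non-decreasing, we have $q'_c\ge q_l$ and $cq'_c\le lq_l$ on the left, and $q'_c\le q_r$ and $cq'_c\ge rq_r$ on the right. These answers are admissible. By nesting, each of their bands at $v$ contains a band that AdaStrat already holds. The prefix bands are shared. So these answers leave $v$ open, contradicting the definition of $C$.

Charge each split interval to such a point $c$, and fix a depth. The intervals split at this depth have disjoint interiors. A non-exceptional point is charged only through case 1, hence at most once. Any point is within distance $m$ of each interval charged to it. Split intervals are longer than $2m$ by Lemma 1, so no point is charged three times.

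There are therefore at most $\mathrm{OPT}+k$ splits per depth, and Lemma 2 finishes the proof. ∎

The same level-by-level count gives bounds in terms of $p$ itself, and against an oracle whose answers are exact. Let $\mathrm{OPT}_1$ be the value of OPT for $\beta=1$. Let $p_{\min}$ be the minimum of $p$ on $[\ell,N]$, and put $R=\min\{p(\ell)/p_{\min},\ S(N)/S(\ell)\}$.

**Theorem 2.** *Under the conditions of Theorem 1,*

$$Q\le1+D\log_\gamma(\beta R)\qquad\text{and}\qquad Q\le1+\bigl(2+\lceil\log_{1+\epsilon}\beta\rceil\bigr)(\mathrm{OPT}_1+1)\,D.$$

The idea is that across each split interval, $q_y$ falls and $yq_y$ rises by a factor above $\gamma$. Appendix A.1 has the details.

The first bound gives Corollary 1 of Sabharwal and Xue (2018), with the dependence on $\beta$ made explicit. Each of the two oracles they construct makes at least $\log_{1+\epsilon}R$ queries. For $\beta\le\gamma$, the first bound therefore also proves (1) against those two oracles.

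### 4.2 A MATCHING LOWER BOUND

*Can the second charge to an exceptional point be avoided?* In general it cannot.

**Theorem 3.** *For each power of two $K\ge2$, there is a sequence of instances with $\beta=1$ and $D\to\infty$ on which $\mathrm{OPT}\le K+2$ and $Q\ge(2K-o(1))D$.*

With $K=4$, AdaStrat makes at least $(8-o(1))D$ queries, whereas (1) allows at most $7D+8$. Letting $K$ grow shows that multiplying the right side of (1) by a constant below 2 does not repair it.

The construction (Appendix A.2) places a short burst of ones beside each early query of AdaStrat. The oracle queries the other end of the burst. AdaStrat then bisects almost to full depth on both sides of its own point.

Finally, one might strengthen the oracle of Definition 3 in two ways. Neither leaves a regret bound of the form (1), whatever the constant (Appendix A.3).

**Proposition 1.** *The ratio $Q/D$ is unbounded on each of the following classes of instances:*

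*(a) those with $\beta=2$ and $\mathrm{OPT}_1\le1$;*

*(b) those with $\beta=1$ where the first $\ell$ labels and one query determine $p$ to within a factor $\gamma$, if arbitrary deductions from weak monotonicity are allowed in place of the envelope.*

## 5 CONCLUSION

The $\log\log N$ regret of AdaStrat follows from charging each split to a nearby oracle point, one depth at a time. Approximate answers are handled by giving the oracle the errors that the algorithm received. Weak monotonicity lets a point be charged twice, and the resulting factor 2 is necessary.

## References

I. Baran and E. D. Demaine. Optimal adaptive algorithms for finding the nearest and farthest point on a parametric black-box curve. arXiv:cs/0307005, 2003.

I. Baran, E. D. Demaine, and D. A. Katz. Optimally adaptive integration of univariate Lipschitz functions. *Algorithmica*, 50(2):255–278, 2008.

E. D. Demaine, A. López-Ortiz, and J. I. Munro. Adaptive set intersections, unions, and differences. In *SODA*, 2000.

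P. Gaillard, S. Gerchinovitz, and É. de Montbrun. Adaptive approximation of monotone functions. arXiv:2309.07530, 2023.

A. Sabharwal and H. Sedghi. How good are my predictions? Efficiently approximating precision-recall curves for massive datasets. In *UAI*, 2017.

A. Sabharwal and Y. Xue. Adaptive stratified sampling for precision-recall estimation. In *UAI*, 2018.

## A APPENDIX: PROOFS

If $l+m<v<r-m$, then by Definition 2 the envelope of the two answers at $l$ and $r$ alone satisfies

$$\frac{U(v)}{L(v)}=\frac{\min\{q_l,\ rq_r/v\}}{\max\{lq_l/v,\ q_r\}}=\min\left\{\frac{q_l}{q_r},\ \frac{rq_r}{lq_l},\ \frac vl,\ \frac rv\right\}. \tag{3}$$

### A.1 Proof of Theorem 2

Let $[l,r]$ be split with open rank $v$, and let $y\in[\ell,l]$ be answered by then. Lemma 1 and Definition 2 give

$$q_y\ge U(v)>\gamma L(v)\ge\gamma q_r,\qquad rq_r\ge vU(v)>\gamma vL(v)\ge\gamma\,yq_y.$$

For $y=l$, these are the contrapositives of the two stopping conditions of Sabharwal and Xue (2018).

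Now let $[l_1,r_1],\dots,[l_n,r_n]$, with $n\ge1$, be split at one depth and listed from left to right. Rank $r_{i-1}$ is answered before $[l_i,r_i]$ is tested. Chaining the inequalities gives, for both $y=\ell$ and $y=l_1$,

$$\gamma^n<\min\left\{\frac{q_y}{q_{r_n}},\ \frac{r_nq_{r_n}}{yq_y}\right\}. \tag{4}$$

Taking $y=\ell$ yields $\gamma^n<\beta R$. With Lemma 2, this proves the first bound.

For the second, let $C$ be a smallest certificate for exact answers, and fix a depth. As in Theorem 1, at most $2(\mathrm{OPT}_1+1)$ split intervals lie within distance $m$ of $C\cup\{\ell\}$. Group the others by the gap of $C$ that contains them. There are at most $\mathrm{OPT}_1+1$ groups.

Take a group of $n\ge1$ intervals, running from $l=l_1$ to $r=r_n$. Let $v$ be the open rank of its first interval. Every prefix rank and every point of $C$ is at most $l-m$ or at least $r+m$. By weak monotonicity and nesting, their exact bands at $v$ contain the exact band of $l$ or of $r$. As $C$ is a certificate, the minimum in (3), evaluated at exact answers, is at most $\gamma$.

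Its last two terms exceed $\gamma$ by Lemma 1. Hence $p(l)/p(r)\le\gamma$ or $S(r)/S(l)\le\gamma$. Now (4) with $y=l$ gives $\gamma^n<\beta^2\gamma$, so $n\le\lceil\log_{1+\epsilon}\beta\rceil$. Summing over groups and depths proves the second bound. ∎

### A.2 Proof of Theorem 3

**A criterion for splitting.** Suppose that along the answered ranks, $q_y$ is non-increasing and $yq_y$ is non-decreasing. Then a call $\mathrm{PR}(l,r)$ splits whenever some rank $v$ makes the minimum in (3) exceed $\gamma$. Indeed, (2) then gives $l+m<v<r-m$. No answered rank lies in $(l,r)$, so by nesting the envelope at $v$ is that of $l$ and $r$ alone.

The supposition holds for exact answers if $N\ge\ell+m$ and $p$ is non-increasing on the prefix. To see this, note that every split has

$$l+m\le\gamma l<\sqrt{lr}<r/\gamma\le r-m.$$

So $\ell$ and the queried ranks are pairwise at least $m$ apart, and weak monotonicity applies between them.

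**Parameters.** Fix $K$ and let $W\to\infty$ through powers of two. Set

$$\ln\gamma=\frac1{10KW},\qquad m=W^2,\qquad\tilde r=\ell=\left\lceil\frac{\gamma m}{\gamma-1}\right\rceil,\qquad N=\lceil e^{0.1}\ell\rceil.$$

Then $\ell\sim m/\ln\gamma$, $N=\Theta(W^3)$ and $D=\log_2W+O(\log\log W)$.

We use the coordinate $t(y)=\log_\gamma(y/\ell)$, in which $t(N)=KW+o(1)$. Rounding a real number $y\ge\ell$ to an integer changes $t$ by $O(W^{-2})$.

**A continuous profile.** Divide $[0,\infty)$ into blocks $[iW,(i+1)W]$, $i\ge0$. Let $s$ be the distance from $t$ to the nearest multiple of $W$. Define a continuous, piecewise linear function $x$ by $x(0)=0$ and the following slopes.

- In even blocks, $x'=0$ for $s<1.1$, and $x'=1$ elsewhere.
- In odd blocks, $x'=8$ for $s<0.1$, $x'=1$ for $1<s<1.4$, and $x'=0$ elsewhere.

Put $z(t)=t-x(t)$. Up to additive constants and small errors, $x$ will be $\log_\gamma S$ and $z$ will be $-\log_\gamma p$.

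The function $z$ decreases only on the *bursts*, where $x'=8$. Each burst has length $0.1$ and lowers $z$ by $0.7$. On each side of it lies a margin of length $0.7$ where $z'=1$, and different bursts have disjoint margins. An interval of length at least $0.8$ that meets a burst contains a total length of at least $0.7$ from its margins. Hence

$$z(t')\ge z(t)\qquad\text{whenever } t'\ge t+0.8. \tag{5}$$

Since $z(t)=t$ on $[0,1.1]$, it also follows that $z\ge0$.

**The labels.** For real $y\ge\ell$, let $G(y)=(\ell/8)\gamma^{x(t(y))}$. Then $G(y)/y=\gamma^{-z(t(y))}/8\le1/8$, so $G'=x'G/y\in[0,1]$. Let $A=\lceil N/m\rceil=O(W)$ and define

$$S(y)=\lfloor G(y)\rfloor+A\quad(\ell\le y\le N),\qquad S(y)=\min\{y,S(\ell)\}\quad(0\le y<\ell).$$

For large $W$ we have $S(\ell)\le\ell$. All increments of $S$ are then 0 or 1, so $S$ defines a list of labels. Its precision is non-increasing on $[1,\ell]$.

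To check weak monotonicity, let $\ell\le y$ and $y+m\le y'\le N$. Then

$$t(y')-t(y)\ge\frac{m}{N\ln\gamma}=e^{-0.1}-o(1)>0.8,$$

so $G(y)/y\ge G(y')/y'$ by (5). Also $A(y'-y)\ge N\ge y'$, which rearranges to $(A-1)/y\ge A/y'$. Therefore

$$p(y)\ge\frac{G(y)+A-1}{y}\ge\frac{G(y')+A}{y'}\ge p(y').$$

Finally, $S/G=1+O(W^{-2})$ on $[\ell,N]$, while $\ln\gamma=\Theta(1/W)$. Let $\Delta x$ and $\Delta z$ denote the increments over $[t(l),t(r)]$. Uniformly for $\ell\le l<r\le N$,

$$\log_\gamma\frac{S(r)}{S(l)}=\Delta x+o(1),\qquad\log_\gamma\frac{p(l)}{p(r)}=\Delta z+o(1). \tag{6}$$

Since $x$ and $z$ are 8-Lipschitz, moving the endpoints by $o(1)$ in the coordinate $t$ does not affect (6).

**The oracle.** Let $C$ consist of $N$, the rank nearest to $t=1.1$, and the ranks nearest to $t=iW+0.1$ and $t=(i+1)W-0.1$ for each odd $i<K$. Then $|C|=K+2$. Up to $o(1)$, the gaps of $C\cup\{\ell\}$ are as follows.

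| Gap in the coordinate $t$ | Increment |
|---|---|
| $[0,\ 1.1]$ | $\Delta x=0$ |
| $[1.1,\ W+0.1]$ | $\Delta z=1.1-0.7=0.4$ |
| $[iW+0.1,\ (i+1)W-0.1]$, $i$ odd | $\Delta x=0.8$ |
| $[iW-0.1,\ (i+1)W+0.1]$, $i\ge2$ even | $\Delta z=2.2-1.4=0.8$ |
| $[KW-0.1,\ KW]$ | $\Delta x=0.8$ |

By (6), for large $W$ each gap $[a,b]$ has $S(b)\le\gamma S(a)$ or $p(a)\le\gamma p(b)$. By Lemma 1 and (3), no rank in it is open. Hence $\mathrm{OPT}\le K+2$.

This oracle's guarantee can also be checked without the envelope. In a gap of the first kind, $S(a)\le S(v)\le S(b)$. A gap of the second kind is longer than $2m$, and weak monotonicity gives

- $ap(a)\le S(v)\le(a+m)p(a)$ for $a\le v\le a+m$;
- $p(b)\le p(v)\le p(a)$ for $a+m\le v\le b-m$;
- $(b-m)p(b)\le S(v)\le bp(b)$ for $b-m\le v\le b$.

Each of these ranges has ratio at most $\gamma$.

**The algorithm.** Through depth $\log_2(KW)$, rounding errors in $t$ total $O(W^{-2}\log W)$. The bisection intervals therefore match the dyadic subintervals of $[0,KW]$ up to $o(1)$.

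Consider the dyadic intervals that have length at least 4 and an endpoint at a multiple of $W$. This family is closed under taking parents. A member of length at most $W/2$ has $\Delta z=1.1$ and $\Delta x\ge2.9$ if it lies in an even block. It has $\Delta x=1.2$ and $\Delta z\ge2.8$ if it lies in an odd block. Longer members are unions of half-blocks. Thus every member has $\Delta x\ge1.1$ and $\Delta z\ge1.1$.

For the corresponding interval $[l,r]$, take $v=\mathrm{round}(\sqrt{lr})$. The first two terms of the minimum in (3) are at least $\gamma^{1.1-o(1)}$ by (6), and the last two are at least $\gamma^{2-o(1)}$. By the splitting criterion and induction from the root, AdaStrat splits every member of the family.

There are $2K$ members of each length $4,8,\dots,W/2$. Hence

$$Q\ge2K(\log_2W-2)=(2K-o(1))D.\qquad∎$$

### A.3 Proof of Proposition 1

Both parts use the splitting criterion of Appendix A.2. Note that $Q$ equals the number of leaves of the recursion.

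**(a)** Let all labels be 1, let $m=\tilde r=1$ and $N=4\ell$, and let $\epsilon\to0$. By Lemma 1 and (3), $\{N\}$ is a certificate for exact answers.

Give AdaStrat the answers $q_y=\sqrt{\ell/y}$, which are admissible for $\beta=2$. If $r/l>\gamma^3$, choose an integer $v\in(\gamma l,\gamma^2l]$. One exists because $(\gamma-1)l\ge1$. All four terms of the minimum in (3) then exceed $\gamma$, so $[l,r]$ is split.

Every leaf thus has $r/l\le\gamma^3$. This gives $Q\ge\frac13\log_\gamma4=\Omega(1/\epsilon)$, whereas $D=O(\log(1/\epsilon))$.

**(b)** Let $n\ge6$ be even. Take $m=2$, $\gamma=n/(n-2)$, $\tilde r=\ell=n$ and $N=2n$, with labels $1^{n-1}\,0\,(10)^{n/2}$.

From rank $n$ on, $p\ge\frac34-\frac1{2n}\ge\frac23$. Every window of two or more later ranks has density of ones at most $\frac23$. So $p$ is $(n,2)$-weak monotone.

Any $(n,2)$-weak monotone list with these first $n$ labels has $p<1$ from rank $n$ on. It therefore has no two consecutive ones after rank $n$. Querying $N$ reveals that the last $n$ items contain $n/2$ ones, so each pair $\{n+2i-1,\,n+2i\}$ contains exactly one. This determines $S$ to within 1, and $p$ to within a factor $n/(n-1)<\gamma$.

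On the other hand, $S(y)=(n+y)/2+O(1)$ on $[n,2n]$. With $v$ a middle rank of $[l,r]$, all four terms of the minimum in (3) are at least $1+\Omega((r-l)/n)-O(1/n)$, while $\gamma=1+O(1/n)$. So every leaf has bounded length. This gives $Q=\Omega(n)$, whereas $D=O(\log n)$. ∎
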